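# On the Best and Worst Selection Schedules of an Infinite-Population Factorized Distribution Algorithm with Truncation Selection

Claude

*Autonomous unpublished manuscript*

## Non-Technical Abstract

Many search methods discard the worst members of a population of candidate solutions and build new candidates from parts of the survivors. A given amount of discarding can be done at once or spread over many rounds. We ask which is better, for an idealized method with an infinitely large population. When the quality of a solution is a sum of two overlapping parts, doing everything at once is the worst choice, and the best outcome is approached by discarding very little in each round. We compute both outcomes. When three parts form a chain, the patient strategy can lose the best solution.

## Abstract

We study how the progress of the infinite-population Factorized Distribution Algorithm (FDA), started from a factorized distribution, depends on its truncation ratios when their product $s$ is fixed. For objective functions with two blocks and any overlap, we determine the exact extremes of the mean fitness. The minimum is the mean fitness of the algorithm without factorization. The supremum is approached whenever all ratios tend to 1. It equals the outcome of one truncation of a population whose blocks are perfectly rank-correlated given the overlap. The result on the supremum holds for any number of nested blocks, with an error bound of sharp order. At a unique quadratic maximum and from a uniform start, the two extremes have errors of order $s^{2/n}$ and $s^{2/\ell}$, where $n$ is the dimension and $\ell$ is the length of the longest block.

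On finite spaces, factorizing never lowers the probability of the optimum if and only if any two blocks have the same overlap. In the limit of ratios tending to 1, the optimum is always found at some $s>0$ if and only if the blocks are nested. Finally, for $k$ disjoint concave blocks of fixed length, a fixed ratio and a uniform start, we obtain the best possible bound on the contraction in one generation, which is $1-\Theta(k^{-1/2})$.

**Keywords:** Estimation of Distribution Algorithms, Factorized Distribution Algorithms, Truncation Selection, Cost of Selection, Convergence Rate, Infinite Population.

## 1 Introduction

Estimation of Distribution Algorithms [1] alternate between selecting good points and fitting a model from which the next population is drawn. FDA [2] is designed for sums of functions of subvectors, which we call blocks. It keeps the block marginals of the selected points and forgets all other dependencies. Its infinite-population theory has two parts:

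- Under Boltzmann selection, the selected distribution is already factorized [2]. Nothing is forgotten, and only the total strength of selection matters.
- Under other selection schemes, factorizing changes the selected distribution. Truncation selection, which keeps the best fraction $\alpha(t)$ of generation $t$, is of this type.

Mühlenbein & Mahnig [3] estimated convergence times under truncation for particular functions. Zhang & Mühlenbein [4] proved global convergence of FDA under proportional selection, and of the unfactorized algorithm under truncation. Zhang [5] proved global convergence of FDA under truncation for two blocks, assuming nondecreasing thresholds and $\alpha(t)\le\theta<1$. His proof gives no rate. Akimoto & Ollivier [6] showed that maximum likelihood updates improve the selected quantile monotonically. A survey is given in [7].

The model in [5] lets the ratio vary, and $\alpha(t)\to1$ appears there as the symptom of a stalled run. This suggests a question that we have not seen asked. Without factorization, the population depends on the schedule only through the product $s$ of the ratios. *For a given product, which schedules are best and worst for FDA, and what do they achieve?*

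We answer this completely for the two-block problem of [5]. A single truncation is the worst schedule, so FDA is never behind the unfactorized algorithm (Theorem 2). This gives the theorem of [5] with a rate and with fewer assumptions. The best schedules lie at the boundary $\theta=1$ that [5] excludes, where the dynamics can be solved exactly (Theorems 5 and 8). Although the algorithm makes the blocks conditionally independent, their marginals then evolve as if they were perfectly correlated. Section 3.3 determines, on finite spaces, which block structures share these two properties. Section 3.4 shows how much is gained at a fixed ratio on separable concave functions.

Related ideas occur in population genetics, where $\ln(1/s)$ is Haldane's cost of selection [8]. It is known there that truncation is efficient [10], and that with recombination the costs of different loci need not add up [9, 11]. It is also known that selection makes loci negatively correlated [12]. We do not know of earlier exact extremes for arbitrary block functions, or of such results for overlapping blocks. Lemma 1 and the use of sorted (comonotone) couplings are classical [13, 14].

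## 2 Factorized Distribution Algorithm

Our problem is

$$\max f(X)=f_1(X_1)+\cdots+f_k(X_k),\qquad X\in D=D_1\times\cdots\times D_n. \tag{1}$$

Each $D_j$ is a compact interval with Lebesgue measure or a nonempty finite set with counting measure. The $f_i$ are bounded and measurable. The blocks $X_i$ cover all variables, and none contains another. They have the running intersection property: for $i\ge2$, the overlap $O_i$ of $X_i$ with the earlier blocks lies within one of those blocks. Put $G^*=\sup f$, $D^*=\{f=G^*\}$ and $\Delta=\sup f-\inf f$, and let $\ell$ be the length of the longest block.

Two kinds of block structure will be important.

- The blocks form a *sunflower* if $X_i=(X_0,Y_i)$ with disjoint $Y_1,\dots,Y_k$. Two blocks always form a sunflower.
- The blocks are *nested* if $k=1$, or if $X=(X_0,Z_1,\dots,Z_r)$ with $r\ge2$, each block consists of $X_0$ and a subvector of one $Z_j$, and the subvectors of each $Z_j$ are nested.

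In both cases $X_0$ may be empty. Every sunflower is nested.

### 2.1 The algorithm

For an integrable function $m\ge0$ on $D$, we write $m(X_i)$ for its marginal and $|m|$ for its total mass. For a probability density $q$, let

$$\Pi q(X)=q(X_1)\prod_{i=2}^k\frac{q(X_i)}{q(O_i)},$$

with $0/0=0$. The density $\Pi q$ has the same block marginals as $q$. Moreover, $\Pi q=q$ exactly when $q$ is a product of nonnegative functions of the blocks [2, 15]. We then call $q$ *factorized*.

In generation $t$, FDA keeps the best fraction $\alpha(t)\in(0,1)$ of its population, breaking ties at random. It estimates the block marginals of these points and draws the next population from the above formula.

### 2.2 The model of infinite population

Let $p_0$ be a factorized density. The model of [5], extended to $k$ blocks and to ties, is the following iteration.

**Step 1 Selection.** Put $p_t^s=w_t(f)\,p_t/\alpha(t)$. Here $w_t(z)=1$ for $z>\beta(t)$ and $w_t(z)=0$ for $z<\beta(t)$. The threshold $\beta(t)$ and the value $w_t(\beta(t))\in[0,1]$ are chosen so that $|p_t^s|=1$.

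**Step 2 Factorization.** Put $p_{t+1}=\Pi p_t^s$.

Define

$$F(t)=\int f p_t,\qquad S_t=\prod_{\tau<t}\alpha(\tau),\qquad \varepsilon_t=\max_{\tau<t}(1-\alpha(\tau)),\qquad m_t=S_tp_t .$$

We call $\ln(1/S_t)$ the *cost* of the schedule. A *gentle limit at* $s\in(0,1)$ is any sequence of finite schedules along which $\varepsilon_t\to0$ and $S_t\to s$. Since $m_{t+1}$ and $w_t(f)m_t$ have the same block marginals,

$$\int f m_{t+1}=\int f\,w_t(f)\,m_t,\qquad m_t(X_i)\le p_0(X_i). \tag{2}$$

The *decreasing rearrangement* of a bounded function $g$ on a space with a finite measure $\mu$ is the function $u\mapsto\inf\{c:\mu(g>c)\le u\}$ on $(0,|\mu|)$. It is nonincreasing and has the same distribution as $g$. Let $Q_m$ be the decreasing rearrangement of $f$ under $m$, and put

$$M(s)=\frac1s\int_0^sQ_{p_0}(u)\,du .$$

This is the mean of $f$ over the best fraction $s$ of the initial population. If Step 2 is omitted, the mean fitness at time $t$ is exactly $M(S_t)$.

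## 3 Theoretical Analysis of the Selection Schedules

We first bound the progress of every schedule from below, and then find the best schedules. General overlaps and concave blocks are treated last.

### 3.1 The case of a common overlap

In this subsection the blocks form a sunflower. Theorem 2 also needs one of the following assumptions.

**(A1.1)** $k=2$.

**(A1.2)** All $D_j$ are intervals. For each value $x_0$ of $X_0$, every $f_i(x_0,\cdot)$ is concave and every $p_0(Y_i\mid x_0)$ is log-concave.

Recall that $\chi$ is supermodular if $\chi(a,b)+\chi(a',b')\ge\chi(a,b')+\chi(a',b)$ whenever $a\le a'$ and $b\le b'$. Note also that each $w_t$ is nondecreasing and log-concave.

**Lemma 1** *Let $A,B$ be independent bounded random variables. Let $w:\mathbb R\to[0,1]$ be log-concave, with $\alpha=\mathbb E\,w(A+B)>0$. Let $\mathbb E^s$ denote expectation with the weight $w(A+B)/\alpha$, and let $A^\circ,B^\circ$ be independent variables with the weighted marginal laws. Then for every continuous supermodular $\chi$,*

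$$\mathbb E^s\chi(A,B)\le\mathbb E\,\chi(A^\circ,B^\circ).$$

**Proof:** Let $(A',B')$ be an independent copy of $(A,B)$, and put

$$U=\chi(A,B')+\chi(A',B)-\chi(A,B)-\chi(A',B'),$$
$$V=w(A+B)\,w(A'+B')-w(A+B')\,w(A'+B).$$

If $(A-A')(B-B')\ge0$, then $U\le0$ by supermodularity and $V\le0$ by log-concavity. Otherwise both are nonnegative. Exchanging $B$ and $B'$ changes the sign of $U$, so

$$0\le\mathbb E[UV]=2\,\mathbb E[U\,w(A+B)\,w(A'+B')]=4\alpha^2\big(\mathbb E\chi(A^\circ,B^\circ)-\mathbb E^s\chi(A,B)\big).\qquad\blacksquare$$

**Theorem 2** *If the blocks form a sunflower and (A1.1) or (A1.2) holds, then every schedule satisfies*

$$F(t)\ge M(S_t).$$

**Proof:** The main step is the following.

**Claim:** $\int\psi(f)\,p_t^s\le\int\psi(f)\,p_{t+1}$ for every convex $\psi:\mathbb R\to\mathbb R$.

The two densities have the same marginal on $X_0$, so we may condition on a value $x_0$ with $p_t^s(x_0)>0$. The variables $A_i=f_i(x_0,Y_i)$ are independent under $p_t$, and selection weights them by $w_t(\sum A_i)$. Step 2 replaces them by independent variables $A_i^\circ$ with the weighted marginal laws. Under (A1.1), the Claim is Lemma 1 with $\chi(a,b)=\psi(a+b)$.

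Under (A1.2), for $I\subseteq\{1,\dots,k\}$ let

$$w_I(z)=\mathbb E\,w_t\Big(z+\sum_{i\in I}A_i\Big).$$

Suppose that all $p_t(Y_i\mid x_0)$ are log-concave. Marginals of log-concave functions are log-concave [16], so $w_I$ is log-concave. It is also nondecreasing. Hence $p_{t+1}(Y_i\mid x_0)$, which is proportional to $p_t(Y_i\mid x_0)\,w_{\{j:j\ne i\}}(f_i)$, is log-concave. By induction the supposition holds for all $t$.

After selection, the pair $(A_i,\sum_{j>i}A_j)$ has the law described in Lemma 1, with weight $w_{\{1,\dots,i-1\}}$. Apply the lemma with

$$\chi(a,b)=\mathbb E\,\psi(A_1^\circ+\cdots+A_{i-1}^\circ+a+b)$$

for $i=1,\dots,k-1$, and chain the inequalities. This proves the Claim.

For any density $p$ and $0<s\le1$, we have $\int_0^sQ_p=\min_c\{sc+\int(f-c)_+\,p\}$. Also $Q_{p_t^s}(u)=Q_{p_t}(\alpha(t)u)$. The Claim therefore gives

$$\frac1s\int_0^sQ_{p_{t+1}}\ \ge\ \frac1s\int_0^sQ_{p_t^s}\ =\ \frac1{s\alpha(t)}\int_0^{s\alpha(t)}Q_{p_t}.$$

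Start with $s=1$ and iterate back to time $0$. ∎

If $f$ is continuous and $p_0$ is positive, then $M(s)\to G^*$ as $s\to0$. Thus $F(t)\to G^*$ whenever $\sum_t(1-\alpha(t))=\infty$. If $\alpha(t)\le\theta<1$, then $p_t(f\le\beta(t))\ge1-\theta$, and so

$$G^*-\beta(t)\le\frac{G^*-M(\theta^t)}{1-\theta}.$$

This is the theorem of [5] with a rate, and without its assumptions on thresholds and level sets. A positive initial density that is not factorized is covered by starting from $p_1$, under which $f$ still has essential supremum $G^*$.

The corresponding bound on the probability of the optimum needs neither (A1.1) nor (A1.2).

**Theorem 3** *If the blocks form a sunflower, then every schedule satisfies*

$$p_t(D^*)\ge\min\{1,\ p_0(D^*)/S_t\}. \tag{3}$$

**Proof:** Condition on $x_0$ as before, and let $T=\sum A_i$ and $\lambda\ge0$. Tilt the law of $A_i$ by $e^{\lambda A_i}$, and apply Lemma 1 to $A_i$ and $T-A_i$ with $\chi(a,b)=ae^{\lambda b}$. After rearranging, this gives

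$$\frac{\mathbb E^s[A_ie^{\lambda T}]}{\mathbb E^s e^{\lambda T}}\le\frac{\mathbb E^s[A_ie^{\lambda A_i}]}{\mathbb E^s e^{\lambda A_i}} .$$

Summing over $i$ and integrating from $0$ to $\lambda$ yields $\mathbb E^se^{\lambda T}\le\prod_i\mathbb E^se^{\lambda A_i}$. Averaging over $x_0$, we obtain

$$\int e^{\lambda(f-G^*)}p_t^s\le\int e^{\lambda(f-G^*)}p_{t+1}.$$

As $\lambda\to\infty$, this becomes $p_{t+1}(D^*)\ge p_t^s(D^*)=\min\{1,p_t(D^*)/\alpha(t)\}$. Induction gives (3). ∎

For a unique optimum and no ties, the one-step inequality also follows from the Loomis–Whitney inequality [17]. On $\{0,1\}^n$, with a uniform start and $\alpha(t)=1/2$, Theorem 3 shows that every sunflower problem is solved within $n$ generations. The function $\sum_j2^jx_j$ needs exactly $n$, since each generation fixes one bit.

### 3.2 The case of nested overlaps

In this subsection we assume that

**(A2.1)** the blocks are nested.

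We define the *sorted profile* $\hat Q_m$ on $(0,|m|)$ recursively. If $k=1$, let $\hat Q_m=Q_m$. Otherwise fix $X_0=x_0$, so that $f=\sum_jf^{(j)}(Z_j)$. The marginal $m(x_0,Z_j)$, viewed as a function of $Z_j$, has mass $m(x_0)$. Let $\hat Q_j^{x_0}$ be the sorted profile of $f^{(j)}$ under this marginal. Then $\hat Q_m$ is the decreasing rearrangement, with respect to $dx_0\,du$, of

$$H(x_0,u)=\sum_{j=1}^r\hat Q_j^{x_0}(u),\qquad 0<u<m(x_0).$$

Measurability follows inductively from Fubini's theorem. In words, among points with the same $x_0$, we join parts of equal rank. Put

$$\hat Q=\hat Q_{p_0},\qquad \hat M(s)=\frac1s\int_0^s\hat Q(u)\,du .$$

**Lemma 4** *Under (A2.1), the following statements hold.*

*(a) $\inf f\le\hat Q_m\le\sup f$ and $\int_0^{|m|}\hat Q_m=\int fm$. Also $\hat Q_{cm}(cu)=\hat Q_m(u)$ for $c>0$.*

*(b) If $m'(X_i)\le m(X_i)$ for all $i$, then $\hat Q_{m'}\le\hat Q_m$ on $(0,|m'|)$.*

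*(c) If $p$ is a factorized density and the set $\{u:\hat Q_p(u)\le c\}$ has length $v$, then $p(f\le c)\ge v^k$.*

**Proof:** All parts are immediate for $k=1$, and we use induction on $k$. Part (a) follows because rearrangement preserves bounds and integrals and commutes with scaling.

For (b), let $H'$ be the function defined by $m'$. Up to a null set, its domain is contained in that of $H$, and $H'\le H$ there by induction. Thus $\{H'>c\}$ has no larger measure than $\{H>c\}$, for every $c$.

For (c), fix $x_0$. The $Z_j$ are conditionally independent and have factorized conditional densities. Let $R_j$ be the sorted profiles of these densities, and let $v(x_0)$ be the length of $\{u:\sum_jR_j(u)\le c\}$. By the scaling in (a), $v=\int v(x_0)p(x_0)\,dx_0$.

Take $0<v'<v(x_0)$ and put $c_j=R_j(1-v')$. Then $\sum c_j\le c$, and $R_j\le c_j$ on an interval of length $v'$. If $Z_j$ carries $k_j$ blocks, induction gives

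$$p(f\le c\mid x_0)\ge\prod_jp(f^{(j)}\le c_j\mid x_0)\ge\prod_j(v')^{k_j}=(v')^k .$$

Let $v'\uparrow v(x_0)$, integrate over $x_0$, and apply Jensen's inequality. ∎

**Theorem 5** *Under (A2.1), every schedule satisfies*

$$\hat M(S_t)-\frac{\Delta\,\varepsilon_t^{1/k}}{S_t}\ \le\ F(t)\ \le\ \hat M(S_t)\qquad(t\ge1). \tag{4}$$

*In particular, $F(t)\to\hat M(s)$ in every gentle limit at $s$. Moreover, for $0<s<1$,*

$$s\hat M(s)=\sup\Big\{\int fm\ :\ m\ge0,\ |m|=s,\ m(X_i)\le p_0(X_i)\text{ for all }i\Big\}. \tag{5}$$

**Proof:** If $m$ is admissible in (5), then Lemma 4(a,b) gives $\int fm=\int_0^s\hat Q_m\le s\hat M(s)$. By (2), $m_t$ is admissible for $s=S_t$. This proves the upper bound in (4). For the lower bound, let $\delta=\varepsilon_t^{1/k}$.

**Claim 1:** $\beta(\tau)\le\hat Q((1-\delta)s)$ whenever $\tau<t$ and $0<s<S_\tau$.

If $c<\beta(\tau)$, then $p_\tau(f\le c)\le1-\alpha(\tau)\le\delta^k$. By Lemma 4(c), the set $\{\hat Q_{p_\tau}\le c\}$ has length at most $\delta$. As $\hat Q_{p_\tau}$ is nonincreasing, it follows that $\hat Q_{p_\tau}(u)\ge\beta(\tau)$ for all $u<1-\delta$. Take $u=(1-\delta)s/S_\tau$. By (2) and Lemma 4(a,b),

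$$\hat Q((1-\delta)s)\ge\hat Q_{m_\tau}(S_\tau u)=\hat Q_{p_\tau}(u)\ge\beta(\tau).$$

**Claim 2:** $\displaystyle\int fm_\tau-\int fm_{\tau+1}\le\int_{S_{\tau+1}}^{S_\tau}\hat Q((1-\delta)s)\,ds$ for $\tau<t$.

By (2), the left side is the integral of $f$ against $(1-w_\tau(f))m_\tau$. This measure has mass $S_\tau-S_{\tau+1}$ and is carried by $\{f\le\beta(\tau)\}$. Now apply Claim 1.

Sum Claim 2 over $\tau<t$ and use $\int fm_0=\int_0^1\hat Q$. The result is

$$S_tF(t)\ge S_t\hat M(S_t)-\int_{S_t}^1\big[\hat Q((1-\delta)s)-\hat Q(s)\big]\,ds .$$

The integrand is nonnegative on $(0,1)$, and its integral over all of $(0,1)$ is

$$\hat M(1-\delta)-\hat M(1)=\delta\hat M(1-\delta)-\int_{1-\delta}^1\hat Q\ \le\ \delta\Delta .$$

This proves (4). Finally, if $\alpha(\tau)=s^{1/t}$ for $\tau<t$, then $m_t$ is admissible in (5), and $\int fm_t\to s\hat M(s)$ as $t\to\infty$. ∎

By (5), gentle FDA is asymptotically optimal among all procedures that only discard points and rearrange the survivors without changing their block marginals.

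The exponent $1/k$ in (4) is sharp for $k\ge2$. Take $f=x_1+\cdots+x_k$ on $\{0,1\}^k$, a uniform start, a constant ratio $1-\varepsilon$, and $S_t=1/2$. Then $\hat M(S_t)=k$. Let $y_\tau$ be the common frequency of zeros, which is nonincreasing, and suppose that $\eta=(\varepsilon/2)^{1/k}<1/2$. We claim that

$$k-F(t)=ky_t\ge\eta/4-\varepsilon .$$

This is clear if $y_t>\eta/2$. Otherwise let $\tau$ be the first time at which $y_\tau\le\eta$. Then $S_\tau y_\tau\ge\eta/2-\varepsilon$ and $S_ty_t\le\eta/4$, so a mass of at least $\eta/4-\varepsilon$ is rejected from time $\tau$ on. In these generations the zero string has probability at most $\varepsilon/2$, so at least half of that mass has $f\ge1$. The integral of $f$ over all rejected mass is $(k-F(t))/2$, and the claim follows.

Theorems 2 and 5 together answer our question.

**Corollary 6** *Let the blocks form a sunflower satisfying (A1.1) or (A1.2), and fix $s\in(0,1)$. Over all schedules with $S_t=s$, the minimum of $F(t)$ is $M(s)$, attained by a single truncation. The supremum is $\hat M(s)$, approached whenever $\varepsilon_t\to0$.*

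For example, let $f=x_1+x_2$ on $[0,1]^2$, with a uniform start and $s\le1/2$. The error $G^*-F(t)$ is $\frac23\sqrt{2s}$ for the worst schedule, and tends to $s$ in the gentle limit. In general, the length of the longest block takes the place of the dimension.

**Corollary 7** *Assume (A2.1), and let $p_0$ be uniform.*

*(a) Let $D=[0,1]^n$ and $c_1|X-X^*|^2\le G^*-f(X)\le c_2|X-X^*|^2$, where $X^*\in D$ and $c_1>0$. Then*

$$G^*-M(s)=\Theta(s^{2/n}),\qquad G^*-\hat M(s)=\Theta(s^{2/\ell}).$$

*(b) Let $D=\{0,1\}^n$, and let the optimum $X^*$ be unique. The infimum of the cost of reaching $p_t(X^*)=1$ is $\ell\ln2$. Without factorization it is $n\ln2$.*

**Proof:** (a) Spread the mass $s$ uniformly over a subcube of side $s^{1/\ell}$ containing $X^*$. This is admissible in (5), so $G^*-\hat M(s)\le c_2n\,s^{2/\ell}$. Conversely, an admissible $m$ has marginal at most 1 on a longest block $X_i$. At least half of that marginal therefore lies outside the cube of side $(s/2)^{1/\ell}$ centred at $X_i^*$. Hence $G^*-\hat M(s)\ge\frac{c_1}8(s/2)^{2/\ell}$. For $M$, treat $X$ as a single block.

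(b) If $p_t(X^*)=1$, then $S_t\le2^{-\ell}$ by (2). The mass $2^{-\ell}$ placed at $X^*$ is admissible in (5), so $\hat M(2^{-\ell})=G^*$. Thus $p_t(X^*)\to1$ in a gentle limit at $2^{-\ell}$. If necessary, one more truncation with ratio $p_t(X^*)$ finishes at vanishing cost. Without factorization, the optimum has probability $\min\{1,2^{-n}/S_t\}$. ∎

The whole limiting population can be identified under the level-set assumption used in [5]:

**(A2.2)** The blocks form a sunflower, and for each $x_0$ all level sets of each $f_i(x_0,\cdot)$ have measure zero.

Fix $s\in(0,1)$ and put $c=\hat Q(s)$. For each $x_0$, let $R_i$ be the decreasing rearrangement of $f_i$ under $p_0(Y_i\mid x_0)$, and let $\sigma(x_0)$ be the length of $\{u:\sum_iR_i(u)>c\}$. Let $B_i$ consist of the $(x_0,y_i)$ for which $y_i$ belongs to the best fraction $\sigma(x_0)$ of $p_0(Y_i\mid x_0)$, ranked by $f_i$.

**Theorem 8** *Under (A2.2), in every gentle limit at $s$, the density $p_t$ converges in $L^1$ to*

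$$p^*(X)=\frac{p_0(X)}{s\,\sigma(X_0)^{k-1}}\prod_{i=1}^k\mathbf 1_{B_i}(X_i),$$

*where $p^*=0$ if $\sigma(X_0)=0$.*

**Proof:** By (A2.2), each $R_i$ is strictly decreasing. So the level sets of $H$ are null, $\hat Q$ is strictly decreasing, and $\int\sigma(x_0)p_0(x_0)\,dx_0=s$. Hence $p^*$ is a factorized density with block marginals $\mathbf 1_{B_i}p_0(X_i)/s$.

Let $K$ bound all $|f_i|$, and put $R_i(0-)=K$ and $R_i(1+)=-K$. Then $\sum_iR_i(\sigma+)\le c\le\sum_iR_i(\sigma-)$. Linear interpolation gives bounded measurable functions $c_i(x_0)\in[R_i(\sigma+),R_i(\sigma-)]$ with $\sum_ic_i=c$. Up to a $p_0$-null set, $B_i=\{f_i>c_i\}$. For $u\ne\sigma$, all the differences $R_i(u)-c_i$ have the same sign, so

$$s(\hat M(s)-c)=\int_0^1(\hat Q-c)_+=\sum_i\int(f_i-c_i)_+\,p_0(X_i)\,dX_i .$$

Subtract $S_t(F(t)-c)=\sum_i\int(f_i-c_i)\,m_t(X_i)\,dX_i$. By (2), the difference equals

$$\sum_i\int|f_i-c_i|\;\big|m_t(X_i)-\mathbf 1_{B_i}p_0(X_i)\big|\,dX_i ,$$

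and by Theorem 5 it tends to $0$. The second factor in each integrand is at most $p_0(X_i)$, and $p_0(|f_i-c_i|<\eta)\to0$ as $\eta\to0$. It follows that $p_t(X_i)\to p^*(X_i)$ in $L^1$. Replacing the conditional factors one at a time gives

$$\|p_t-p^*\|_1\le2\sum_i\|p_t(X_i)-p^*(X_i)\|_1\to0.\qquad\blacksquare$$

Without overlap we have $\sigma=s$. Each block is then truncated to its own best fraction $s$, as if all the selection had been spent on it alone.

Since $\hat Q$ is strictly decreasing under (A2.2), we also have $\hat M(s)<G^*$ for all $s>0$. Thus, for continuous two-block problems satisfying (A2.2) with $p_0$ positive, $F(t)\to G^*$ **if and only if** $\sum_t(1-\alpha(t))=\infty$.

### 3.3 The case of general overlaps

We now drop (A2.1) and assume that

**(A3.1)** $D$ is finite.

Write $x_{(i)}$ for the restriction of a point $x$ to block $i$. The *worst-first decomposition* starts with the tables $\mu_i=p_0(X_i)$, whose common total is $s=1$. At each stage it takes the worst point $x$ such that $\mu_i(x_{(i)})>0$ for all $i$. It lowers these $k$ entries, together with $s$, at unit rate until one of them vanishes.

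The tables continue to agree on overlaps. By the running intersection property, a suitable $x$ can therefore be built block by block as long as $s>0$. There are finitely many stages. Let $\mu_i^s$ denote the tables when their total is $s$.

**Theorem 9** *Assume (A3.1), and let $f$ be injective. In every gentle limit at $s$, we have $m_t(X_i)\to\mu_i^s$ for all $i$.*

**Proof:** Prolong each schedule by repeating its smallest ratio $1-\varepsilon$ forever. Define the rejected mass

$$r^{S_t}=\sum_{\tau<t}(1-w_\tau(f))\,m_\tau ,$$

and interpolate linearly to obtain $r^s$ for $0\le s\le1$. Each $r^s(x)$ is nonincreasing in $s$ and $\sum_xr^s(x)=1-s$, so these functions are 1-Lipschitz. Also $m_t(X_i)=p_0(X_i)-r^{S_t}(X_i)$.

Let $\bar r$ be a uniform limit along a subsequence, and put $\bar\mu_i^s=p_0(X_i)-\bar r^s(X_i)\ge0$. By the Arzelà–Ascoli theorem, it suffices to show that $\bar\mu=\mu$.

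Suppose that $\bar\mu=\mu$ on $[s_0,1]$, where the next stage uses the point $x$ and runs from $s_0$ down to $s_1$. Fix $s\in(s_1,s_0)$. The Lipschitz bound gives $\bar\mu_i^s(x_{(i)})\ge s-s_1$. Far along the subsequence, every generation $\tau$ with $S_\tau\ge s$ therefore satisfies

$$p_\tau(x)\ge\prod_ip_\tau(x_{(i)})\ge\Big(\frac{s-s_1}2\Big)^k>\varepsilon .$$

In these generations $x$ is not rejected entirely, so no better point is rejected at all. A worse point uses an entry that is zero at $s_0$. Since $\bar\mu\ge0$, the value of $\bar r$ at that point cannot increase further. Hence only $\bar r(x)$ changes on $[s,s_0]$. Let $s\downarrow s_1$ and pass to the next stage. ∎

A greedy rule of this kind need not be optimal. There is a parallel with minimum cost flows, where the greedy rule is always optimal exactly on series-parallel networks [18]. Below, an *instance* for a given family of blocks is a choice of finite sets $D_j$, a positive factorized $p_0$, and functions $f_i$.

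**Theorem 10** *Fix a family of blocks as in Section 2.*

*(a) Every instance has an $s\in(0,1)$ such that $p_t(D^*)\to1$ in the gentle limits at $s$ if and only if the blocks are nested.*

*(b) Inequality (3) holds for all instances and schedules if and only if the blocks form a sunflower.*

**Proof:** Let the blocks be nested and $x\in D^*$. By (5), $\hat M(s)=G^*$ for $s\le\min_ip_0(x_{(i)})$, so Theorem 5 gives sufficiency in (a). Sufficiency in (b) is Theorem 3.

For necessity, join two variables when they share a block. This graph is chordal, and its maximal cliques are the blocks [15]. If all variables outside an induced subgraph are given one-point domains, the algorithm becomes FDA for that subgraph.

**Claim 1:** If the blocks are not nested, both properties fail.

A finite connected graph with no induced path or cycle on four vertices has a vertex adjacent to all others [19]. Suppose that our graph has no induced four-vertex path. Deleting all vertices adjacent to all others then leaves an empty or disconnected graph, and induction on the components shows that the blocks are nested.

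So there is an induced path $a-b-c-d$. Let these variables be uniform bits, and put

$$f=b(2a-1)+c(2d-1)+\frac{2a+4b+8c+16d+bc}{32}.$$

This function is injective. Its best point is $1111$ and its worst point is $0110$. The first stage of the worst-first decomposition exhausts the entry $(b,c)=(1,1)$ at $s=3/4$. By Theorem 9, $p_t(D^*)\to0$ in every gentle limit at $s\le3/4$, which violates (3). For $s>3/4$, (2) gives $\limsup p_t(D^*)\le1/(4s)<1$. Thus the property in (a) fails too.

**Claim 2:** If the blocks are nested but do not form a sunflower, then (3) fails.

Deleting $X_0$ leaves a disconnected graph. Some component is not complete, since otherwise the blocks would form a sunflower. Take an induced path $a-b-c$ in that component and a variable $d$ in another. Let these be independent bits, with $p_0(b=0)=1/6$ and the others uniform. Put

$$f=-(1-b)(2a+2c)-b-4d .$$

The unique optimum is $0000$. The ratio $\alpha=15/16$ rejects exactly the points with $b=0$, $d=1$ and $(a,c)\ne(0,0)$. The conditional probability of survival is $3/4$ given $a=b=0$, and likewise given $b=c=0$. It is $5/8$ given $b=0$, and $1$ given $d=0$. Therefore

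$$p_1(D^*)=p_0(D^*)\,\frac{(3/4)^2}{(5/8)\,\alpha^2}=\frac{24}{25}\cdot\frac{p_0(D^*)}{\alpha}.\qquad\blacksquare$$

The example in Claim 1 reverses the conclusion of Corollary 6 with only three blocks. At $s=1/16$, a single truncation gives the optimum probability 1, whereas its probability tends to 0 in the gentle limit.

### 3.4 The case of disjoint concave blocks

The lower bound in (4) is informative only when $\varepsilon_t$ is exponentially small in $k$. We now show that a substantial gain can remain at an ordinary ratio. We assume that

**(A4.1)** $D=[0,1]^{kd}$, $p_0$ is uniform, the blocks are disjoint and have length $d$, and each $f_i$ is continuous and concave.

Shorter blocks can be padded with irrelevant variables. Let $\rho_1,\dots,\rho_k$ be independent, each with density $d\,r^{d-1}$ on $[0,1]$. Let $\bar\rho$ be their average and $r_\alpha$ its $\alpha$-quantile, and put

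$$\kappa(\alpha)=\frac{\mathbb E[\bar\rho\mid\bar\rho\le r_\alpha]}{\mathbb E\bar\rho}.$$

**Theorem 11** *Under (A4.1), every generation satisfies*

$$G^*-F(t+1)\le\kappa(\alpha(t))\,\big(G^*-F(t)\big).$$

*Equality holds at $t=0$ for $f_i(X_i)=-\|X_i\|_\infty$.*

**Proof:** Let $g_i=\max f_i-f_i$, and choose $X_i^*$ with $g_i(X_i^*)=0$. As observed in [5], each generation multiplies $p_t(X_i)$ by a nondecreasing function of $f_i$. Hence $p_t(X_i)$ is a mixture of uniform densities on convex sets containing $X_i^*$.

Polar coordinates on these sets give the representation $X_i=X_i^*+\rho_iZ_i$, familiar from [20]. Here all the $\rho_i$ and $Z_i$ are independent, and $X_i^*+Z_i\in[0,1]^d$. The function $\phi_i(r)=\mathbb E\,g_i(X_i^*+rZ_i)$ is convex and vanishes at $0$, so $\phi_i(r)/r$ is nondecreasing.

Write $\alpha=\alpha(t)$. The event $\{\bar\rho\le r_\alpha\}$ has probability $\alpha$, and its conditional probability $h(r)$ given $\rho_i=r$ is nonincreasing in $r$. Truncation minimizes the mean of $\sum g_i$ among all randomized ways of keeping a fraction $\alpha$. Therefore

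$$\alpha\big(G^*-F(t+1)\big)\le\sum_i\mathbb E[\phi_i(\rho_i)h(\rho_i)]\le\sum_i\mathbb E[\phi_i(\rho_i)]\,\frac{\mathbb E[\rho_ih(\rho_i)]}{\mathbb E\rho_i}.$$

The second step is Chebyshev's covariance inequality for $\phi_i(r)/r$ and $h(r)$, under the law of $\rho_i$ weighted by $r$. By symmetry the last fraction equals $\alpha\kappa(\alpha)$, and $\sum_i\mathbb E\phi_i(\rho_i)=G^*-F(t)$. For the stated example, $g_i=\rho_i$ at $t=0$, so equality holds. ∎

The factor $\kappa$ does not depend on the conditioning or the relative scaling of the blocks. Since $\operatorname{Var}\rho_i/(\mathbb E\rho_i)^2=1/(d(d+2))$, the central limit theorem gives

$$1-\kappa(\alpha)\sim\frac{I(\alpha)}{\sqrt{k\,d(d+2)}}\qquad(k\to\infty,\ \ \alpha,d\text{ fixed}),$$

where $I(\alpha)$ is the mean of the best fraction $\alpha$ of a standard normal distribution. Thus the square-root speed predicted for OneMax by normal approximation (see [3, 7]) is a guarantee for all of (A4.1). On the example in Theorem 11, the unfactorized algorithm eventually contracts by only $\alpha^{1/(kd)}=1-\Theta(1/k)$ per generation.

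## 4 Conclusion

For two blocks, forgetting dependencies never harms the mean fitness under truncation selection. The benefit is greatest when a given amount of selection is spread over many gentle generations. In that limit the model is exactly solvable, and at a quadratic maximum the longest block replaces the dimension in the cost of selection. On finite spaces, the corresponding guarantees on the probability of the optimum hold precisely for sunflowers and for nested blocks, respectively.

The cost of selection is not the running time, since gentle schedules use many generations, and all our results concern infinite populations. We also do not know whether Theorem 2 holds for sunflowers with three or more blocks without (A1.2).
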